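# Uniform Convergence with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based learning often draws $m$ random seeds once and reuses them to evaluate every candidate decision. With infinitely many actions, existing guarantees assume that the simulator is simple, and the standard counterexample disappears when the simulator is redesigned. We study what the *best* simulator achieves when the outcome law may depend arbitrarily on the decision. For decision stumps in $\mathbb R^d$, $d\ge3$, the optimal uniform error is $\Theta(m^{-1/d})$, with absolute constants. For halfspaces in fixed dimension, the same rate holds up to a logarithmic factor. In general, a good simulator need not exist. There is a class of VC dimension two on which every simulator has error one, and every simulator has constant error for means in the unit ball of a Hilbert space. Both statements hold for every $m$. Finally, for linear control with arbitrary decision-dependent noise of fixed dimension, we give a simulator whose seed count is polynomial in the horizon.

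## 1 Introduction

*Common random numbers* compare decisions on the same simulated scenarios. The learner fixes seeds $u_1,\dots,u_m$, and a simulator turns each seed into an outcome for whichever decision is being evaluated. This is the basis of the PEGASUS method for policy search (Ng and Jordan, 2000) and of the method of simulated moments (McFadden, 1989). Since the learner optimizes after fixing the seeds, the simulated averages must be accurate for all decisions at once.

The outcome laws do not determine the simulator, and the choice matters. Ng and Jordan exhibit a Markov decision process (MDP) with infinitely many actions, together with a simulator under which uniform convergence fails. A different simulator repairs their example. This leaves two questions open: *does a good simulator always exist, and how many scenarios does the best one need?*

In this paper, we formalize and answer these questions. A decision selects an arbitrary law $P$, and the outcome is scored by a test $f$ from a class $\mathcal F$. Classical theory bounds $\sup_P\mathbb E\sup_f$ of the estimation error. Common random numbers require a bound on $\mathbb E\sup_P\sup_f$. For thresholds on the line, inverse-CDF sampling makes both quantities $O(m^{-1/2})$. Our results show how far this extends.

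| Tests | One fixed law | All laws, best simulator |
|---|---|---|
| Stumps in $\mathbb R^d$, $d\ge3$ | $O(\sqrt{\log d/m})$ | $\Theta(m^{-1/d})$ |
| Halfspaces in $\mathbb R^d$, $d\ge3$ | $O(\sqrt{d/m})$ | $m^{-1/d}$, up to a factor $O_d(\log^{1/d}m)$ |
| A class of VC dimension two | $O(m^{-1/2})$ | $1$ |
| Linear tests on a Hilbert ball | at most $m^{-1/2}$ | $\Theta(1)$ |

**Paper Organization.** Section 2 defines the model, and Section 3 states three structural lemmas. Section 4 determines rates in finite dimension. Section 5 gives the impossibility results, and Section 6 treats multi-step control. Complete proofs are in the appendices.

### 1.1 Related work

Kearns et al. (1999) and Ng and Jordan (2000) prove uniform convergence of policy values for finite action sets. For infinite action sets, Ng and Jordan assume that the simulator, composed with the policies, is Lipschitz and has finite pseudo-dimension. Pakes and Pollard (1989) and Jain and Varaiya (2006) also place complexity conditions on a given simulator. Shrivastava et al. (2026) share one uniform variable per example across classifiers, to handle binary labels whose law depends on the classifier. Our upper bounds use the reduction common to these works: each decision's score is a fixed function of the seed.

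Another line designs couplings. Glasserman and Yao (1992) study variance reduction when comparing systems. Hlawka and Mück (1972) transform uniform point sets to a regular target density, losing a power $1/d$ in discrepancy. Particle filters have used binary space partitions (Lee, 2008) and Hilbert curves (Gerber and Chopin, 2015) as substitutes for the inverse CDF. Our simulators are of this kind. They use k-d trees (Bentley, 1975), simplicial partitions (Matoušek, 1992) and repeated low-crossing matchings (Chazelle and Welzl, 1989).

Prior work thus analyzes particular simulators or restricted families of laws. We know of no earlier lower bound that holds for every simulator and separates $\mathbb E\sup_P$ from $\sup_P\mathbb E$.

## 2 Settings

Let $\mathcal Z$ be an outcome space and $\mathcal F$ a class of *tests* $f:\mathcal Z\to[-1,1]$. Write $Pf=\mathbb E_{z\sim P}f(z)$. Unless stated otherwise, $P$ ranges over all finitely supported laws on $\mathcal Z$, with no bound on the support size. Logarithms are natural. The constants $c,C$ are positive and absolute, while $C_d$ depends only on $d$.

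**Definition 2.1 (Simulator).** A simulator assigns to each law $P$ a measurable map $g(P,\cdot):[0,1)\to\mathcal Z$ such that $g(P,u)\sim P$ for uniform $u$.

A simulator may be tailored to $\mathcal F$ and $m$, and need not be continuous or efficient. One uniform variable encodes countably many independent ones. The definition therefore includes sampling each law of a countable family independently.

**Definition 2.2 (Scenario Error).** For independent uniform seeds $u_1,\dots,u_m$, let
$$
\mathtt{err}_m(g,\mathcal F)=\mathbb E\sup_{P}\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m f(g(P,u_i))-Pf\Big|,
\qquad
\mathtt{err}^\star_m(\mathcal F)=\inf_g\mathtt{err}_m(g,\mathcal F).
$$

Our upper bounds hold in outer expectation. Our lower bounds use only countably many laws, for which the suprema are measurable.

Definition 2.2 is the uniform error of PEGASUS over open-loop policies in a two-step MDP. The first action selects $P$, the next state is $z\sim P$, and the second action selects $f$ and earns $f(z)$. As in any MDP, the simulator produces $z$ without seeing the later action. The same quantity arises when $P$ is a generative model and $f$ a discriminator.

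Two cases are easy.

**Observation 2.3.**

(a) For thresholds on $\mathbb R$, $\mathtt{err}^\star_m\le C/\sqrt m$.

(b) Suppose $\mathcal Z$ splits into $k$ cells, on each of which every test varies by at most $\eta$. Then $\mathtt{err}^\star_m\le\eta+C\sqrt{k/m}$.

The proof is in Appendix A. In particular, a finite outcome space always admits a good simulator.

## 3 Preliminaries

The lemmas in this section are proved in Appendix B. The first says that a simulator retains many possible outputs after its seeds are fixed.

**Lemma 3.1 (Many outputs).** Let $Z\subseteq\mathcal Z$ have $M$ points, and let $n\le N\le M$. For $S\subseteq Z$, let $P_S$ be the uniform law on $S$. For any simulator, define
$$
\mathcal S(u)=\big\{(g(P_S,u_1),\dots,g(P_S,u_n)):S\subseteq Z,\ |S|=N\big\}.
$$
Then $\mathbb E\log|\mathcal S(u)|\ge n\big(1-\frac n{2N}\big)\log\frac MN$.

The next two lemmas convert a large output set into overfitting. For finite nonempty $T\subset\mathbb R^m$, let $r(T)=\mathbb E_\sigma\max_{t\in T}\langle\sigma,t\rangle$, where $\sigma$ is uniform on $\{\pm1\}^m$.

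**Lemma 3.2 (Lattice points).** If $T\subset\mathbb Z^m$, then $|T|\le\big(e(1+2r(T)/m)\big)^m$.

This follows from the classical symmetrization proof of Urysohn's inequality, with sign changes in place of rotations.

**Lemma 3.3 (Selection).** Let $Z$ be finite and $\varnothing\ne\mathcal S\subseteq Z^n$. There are nonempty sets $A_1,\dots,A_n\subseteq Z$ with
$$
\sum_{j=1}^n\log\frac{|Z|}{|A_j|}\le2\log\frac{|Z|^n}{|\mathcal S|}
$$
that have the following property. Let $p\in(0,1)$ and integers $k,s\ge1$ satisfy $sp>2k\log(2s)$. For $i\in[k]$ and $j\in[n]$, fix $B_{i,j}\subseteq A_j$ with $|B_{i,j}|\ge p|A_j|$. Draw $j_1,\dots,j_k$ independently and uniformly from $[n]$. Then, with probability at least $1-ks/n$, some $z\in\mathcal S$ satisfies $z_{j_i}\in B_{i,j_i}$ for all $i\in[k]$.

Thus a few random coordinates can be steered simultaneously into prescribed small subsets of the $A_j$. The proof maximizes a density potential, in the spirit of the decompositions of Göös et al. (2016).

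## 4 Optimal Rates in Finite Dimension

A *stump* on $\mathbb R^d$ is the indicator of $\{z_j\ge a\}$ or $\{z_j>a\}$. Full proofs for this section are in Appendix C.

**Theorem 4.1.** If $\mathcal F$ contains all stumps on $\mathbb R^d$, then for every $m\ge1$,
$$
\mathtt{err}^\star_m(\mathcal F)\ge\tfrac1{200}\,m^{-1/d}.
$$

We apply Lemma 3.1 to a grid of side about $30m^{1/d}$. An output is a matrix with $m$ rows and $d$ columns. If the error were small, Lemma 3.2 would allow too few distinct columns to form all the required matrices.

**Corollary 4.2.** Suppose $\mathcal F$ contains $K\ge60$ Boolean tests that jointly take all $2^K$ values. Then $\mathtt{err}_m^\star(\mathcal F)\ge1/360$ whenever $m\le2^{\lfloor K/60\rfloor}$. This bound is witnessed by $e^{O(mK)}$ laws.

Together with Observation 2.3(b), this shows that $K$ Boolean tests need $2^{\Theta(K)}$ scenarios in the worst case, at small constant accuracy. One fixed law needs only $O(\log K)$.

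Taking $K=60\lceil\log_2m\rceil$ gives problems with $N$ laws on which every simulator needs $\Omega(\log N/\log\log N)$ scenarios. Independent sampling and a union bound already achieve $O(\log N)$.

The following simulator matches Theorem 4.1.

> **Algorithm 1: Median-Split.** Input: a law $P$ on $\mathbb R^d$, a seed $u$, and the depth $J=\lceil\log_2m\rceil$.
>
> 1. For $j=1,\dots,J$:
>    - Let $\ell=1+((j-1)\bmod d)$, and let $\theta$ be a median of $z_\ell$ under $P$.
>    - Write $P=(P_0+P_1)/2$, with $P_0$ carried by $\{z_\ell\le\theta\}$ and $P_1$ by $\{z_\ell\ge\theta\}$. Divide any mass on $\{z_\ell=\theta\}$ as needed.
>    - Replace $P$ by $P_0$ or $P_1$ according to the $j$-th binary digit of $u$.
> 2. Use the remaining digits to sample from $P$, always returning a point in the intersection of the chosen closed halfspaces.

**Theorem 4.3.** Let $d\ge3$.

(a) Let $\mathcal F$ consist of all Boolean functions of at most $b$ stumps. Then Median-Split has error at most $Cb\,m^{-1/d}$, even when $P$ ranges over all Borel laws.

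(b) For halfspaces and $m\ge2$, $\mathtt{err}^\star_m\le C_d(\log m/m)^{1/d}$.

Part (a) covers boxes and axis-aligned decision trees. Whatever $P$ is, the map $u\mapsto f(g(P,u))$ is nonconstant on only $O(b\,2^{j(1-1/d)})$ dyadic intervals of length $2^{-j}$, for $j\le J$. We chain over all functions with this property, so the complexity of the family of laws never enters. For part (b), a simplicial partition replaces the median splits.

## 5 Classes with No Good Simulator

Low-crossing partitions do not exist for every VC class (Alon et al., 1987). We now show that the obstruction can affect every simulator. Full proofs are in Appendix D.

**Theorem 5.1.** There are a countable set $\mathcal Z$, a countable Boolean class $\mathcal F$ of VC dimension at most two, and a countable family $\mathcal P$ of finitely supported laws with the following properties.

(i) $Pf\le1/10$ for all $P\in\mathcal P$ and $f\in\mathcal F$.

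(ii) For every simulator, every $m\ge1$ and every $\eta>0$, almost surely some $(P,f)\in\mathcal P\times\mathcal F$ satisfies $Pf\le\eta$ and $f(g(P,u_i))=1$ for all $i\le m$.

In particular, $\mathtt{err}_m^\star(\mathcal F)=1$ for every $m$.

The tests are sets that pairwise share at most one point. A good simulator would have to arrange all such set systems so that their sets occupy a common small collection of seed tuples. On $n$ points there are only $n^n$ arrangements, which is too few. Hatami and Hatami (2022) use a related count against universal graphs.

**Corollary 5.2.** There is a two-step MDP with countably many states and actions in which the best open-loop policy has value $9/10$, and the following holds. For every simulator and every $m$, almost surely every open-loop policy that maximizes the simulated value has true value at most $1/10$.

Failure also occurs for one of the most familiar classes. Let $\mathcal L_D$ consist of the tests $z\mapsto\langle w,z\rangle$, $\|w\|_2\le1$, on the unit ball of $\mathbb R^D$. The supremum over tests is the Euclidean error of the simulated mean. For one law, its expectation is at most $m^{-1/2}$ in every dimension.

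**Theorem 5.3.** If $D\ge C\log(2m)$, then $\mathtt{err}^\star_m(\mathcal L_D)\ge c$. Consequently, on the unit ball of an infinite-dimensional Hilbert space, every simulator has error at least $c$ for every $m$.

*Proof overview.* The argument has three steps.

1. Apply Lemma 3.1 to a scaled Boolean cube, using $n\gg m$ seeds.
2. Lemma 3.3 associates a set $A_j$ with each seed. About half of these sets are large enough to extend a constant distance in a random direction $w$.
3. For $2m$ randomly chosen seeds, one law sends the first $m$ toward $w$ and the others toward $-w$. The two simulated means are far apart, so they cannot both be accurate.

**Remark 5.4.** Observation 2.3(b), applied to a net of the ball, shows that $e^{O(D)}$ scenarios suffice for any constant accuracy. The exponential dependence on $D$ is therefore tight.

## 6 Multi-Step Control with Arbitrary Noise

Suppose a policy selects noise laws $P_1,\dots,P_H$ on $\mathbb R^d$, and each scenario has an independent seed for each step. Treating the whole noise sequence as one outcome would give the exponent $dH$. It would also require the simulator to know future actions. Both can be avoided.

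**Theorem 6.1.** Let $d\ge2$, $H,b\ge1$ and $\varepsilon\in(0,1)$. There is a simulator $g$ on $\mathbb R^d$ such that, whenever
$$
m\ge C_d\,(bH)^{d+1}\log(2b)\,\varepsilon^{-(d+2)},
$$
we have
$$
\mathbb E\sup_{P_1,\dots,P_H,\,E}\Big|\frac1m\sum_{i=1}^m\mathbf 1\big[(g(P_h,u_{ih}))_{h\le H}\in E\big]-(P_1\otimes\cdots\otimes P_H)(E)\Big|\le\varepsilon .
$$
Here $E$ ranges over intersections of at most $b$ halfspaces of $\mathbb R^{dH}$.

For example, consider $s_{h+1}=A_hs_h+B_h\xi_h+a_h$ with a fixed initial state and independent noise $\xi_h\sim P_h$. The policy may determine $A_h,B_h,a_h$ and $P_h$ in any way. Theorem 6.1 estimates the probability that the trajectory meets $b$ linear constraints, simultaneously for all policies and in any state dimension. By Theorem 4.1, the exponent of $1/\varepsilon$ cannot be below $d$. The proof is in Appendix E.

## 7 Conclusion

Redesigning the simulator does not always restore uniform convergence. Neither finite VC dimension nor a dimension-free Rademacher bound is enough. For stumps and halfspaces, a good simulator exists with no assumption on how decisions affect outcomes, and the optimal exponent is $1/d$ for $d\ge3$. We leave open a combinatorial characterization of the classes with $\mathtt{err}_m^\star\to0$, the logarithmic factor for halfspaces, and the exact exponent in Theorem 6.1.

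# Supplementary Materials

For a function $h$ of the seed, write $\nu_m(h)=\frac1m\sum_i h(u_i)-\mathbb Eh(u)$. We identify sets with their indicators. We use four standard facts (van der Vaart and Wellner, 1996; for intersections, Blumer et al., 1989).

- **VC bound.** A Boolean class of VC dimension $v\ge1$ has $\mathbb E\sup_h|\nu_m(h)|\le C\sqrt{v/m}$. Its $b$-fold intersections have VC dimension at most $Cbv\log(2b)$.
- **Bernstein maximal inequality.** Consider at most $e^\Lambda$ functions, $\Lambda\ge1$, each bounded by one and with second moment at most $v$. Then $\mathbb E\max_h|\nu_m(h)|\le C(\sqrt{v\Lambda/m}+\Lambda/m)$.
- **Desymmetrization.** For independent uniform signs, $\mathbb E\sup_h|\sum_i\sigma_i(h(u_i)-\mathbb Eh)|\le2m\,\mathbb E\sup_h|\nu_m(h)|$.
- **Sudakov's inequality.** If $z_1,\dots,z_\ell$ have pairwise Euclidean distances at least one and $\gamma$ is standard Gaussian, then $\mathbb E\max_i\langle\gamma,z_i\rangle\ge c\sqrt{\log\ell}$.

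## A Proofs from Section 2

*Proof of Observation 2.3.* List the atoms of $P$, and assign them consecutive seed intervals whose lengths are their masses.

For (a), list the atoms in increasing order. Each threshold pulls back to an interval, and the VC bound applies.

For (b), list the atoms cell by cell, so that the cells pull back to intervals $I_1,\dots,I_k$. Each function $f(g(P,\cdot))$ is uniformly within $\eta/2$ of a $[-1,1]$-valued function that is constant on these intervals. Its deviation is therefore at most $\eta+\sum_j|\nu_m(I_j)|$. The sum is at most twice the largest deviation of a union of $k$ intervals. Such unions have VC dimension $2k$. ∎

## B Proofs from Section 3

*Proof of Lemma 3.1.* Let $S$ be a uniformly random $N$-subset of $Z$, independent of $U=(u_1,\dots,u_n)$. Put $X=(g(P_S,u_i))_{i\le n}$. Since $X\in\mathcal S(U)$ is a function of $(S,U)$, and $S$ is independent of $U$,
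$$
\mathbb E\log|\mathcal S(U)|\ge H(X\mid U)=I(X;S\mid U)=I(X,U;S)\ge I(X;S).
$$
Given $S$, the vector $X$ is uniform on $S^n$. Let $R$ be its number of distinct entries. Given $X$, the set $S$ is then uniform among the $N$-subsets containing these entries. Hence
$$
I(X;S)=\mathbb E\log\frac{\binom MN}{\binom{M-R}{N-R}}
=\mathbb E\sum_{i=0}^{R-1}\log\frac{M-i}{N-i}\ge\mathbb E[R]\log\frac MN .
$$
Counting equal pairs gives $\mathbb ER\ge n-\binom n2/N$, which completes the proof. ∎

*Proof of Lemma 3.2.* The convex body $K=\operatorname{conv}(T)+[-\frac12,\frac12]^m$ has volume at least $|T|$. Let $\sigma K$ be its image under the sign change $\sigma$. Form the Minkowski average $\bar K=2^{-m}\sum_\sigma\sigma K$. The Brunn–Minkowski inequality gives $\operatorname{vol}\bar K\ge\operatorname{vol}K$.

For every sign vector $\tau$,
$$
\max_{x\in\bar K}\langle\tau,x\rangle=\mathbb E_\sigma\max_{x\in K}\langle\sigma,x\rangle=r(T)+m/2.
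$$
Thus $\bar K$ lies in the $\ell_1$ ball of radius $r(T)+m/2$. That ball has volume $(2r(T)+m)^m/m!$, and $m!\ge(m/e)^m$. ∎

*Proof of Lemma 3.3.* For nonempty $\mathcal T\subseteq\mathcal S$, let $A_j(\mathcal T)$ be its projection onto coordinate $j$, and set
$$
\Phi(\mathcal T)=\log|\mathcal T|-\tfrac12\sum_j\log|A_j(\mathcal T)|.
$$
Let $\mathcal S_0$ maximize $\Phi$, and put $A_j=A_j(\mathcal S_0)$. Since $|\mathcal S_0|\le\prod_j|A_j|$,
$$
\tfrac12\sum_j\log|A_j|\ge\Phi(\mathcal S_0)\ge\Phi(\mathcal S)\ge\log|\mathcal S|-\tfrac n2\log|Z|.
$$
This rearranges to the stated size bound.

Define $\mathcal S_i=\{z\in\mathcal S_{i-1}:z_{j_i}\in B_{i,j_i}\}$. Condition on $j_1,\dots,j_{i-1}$, and suppose that $|\mathcal S_{i-1}|\ge(2s)^{-(i-1)}|\mathcal S_0|$. Call $j$ *bad* if less than a $1/(2s)$ fraction of $\mathcal S_{i-1}$ has $z_j\in B_{i,j}$.

We claim that fewer than $s$ indices are bad. Otherwise, choose $s$ bad indices, and delete from $\mathcal S_{i-1}$ every $z$ with $z_j\in B_{i,j}$ for a chosen $j$. The remaining set $\mathcal T$ satisfies
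$$
|\mathcal T|\ge|\mathcal S_{i-1}|/2\ge(2s)^{-k}|\mathcal S_0|.
$$
Each projection $A_j(\mathcal T)$ lies in $A_j$. For the chosen indices, it has size at most $(1-p)|A_j|$. Therefore
$$
\Phi(\mathcal T)\ge\Phi(\mathcal S_0)-k\log(2s)+sp/2>\Phi(\mathcal S_0),
$$
a contradiction.

So $j_i$ is bad with conditional probability at most $s/n$. If it is not bad, then $|\mathcal S_i|\ge(2s)^{-i}|\mathcal S_0|$. A union bound shows that $\mathcal S_k$ is nonempty with probability at least $1-ks/n$. ∎

## C Proofs from Section 4

*Proof of Theorem 4.1.* Fix a simulator with error $\varepsilon$. Let $L=\lceil30m^{1/d}\rceil$ and $Z=\{0,\dots,L-1\}^d$. Lemma 3.1 with $n=N=m$ gives
$$
\mathbb E\log|\mathcal S(u)|\ge\frac m2\log\frac{L^d}m\ge\frac{md}2\log30. \tag{1}
$$
Let $T(u)\subset\mathbb Z^m$ consist of the vectors $(g(P_S,u_i)_j)_{i\le m}$, over all $m$-subsets $S\subseteq Z$ and all $j\in[d]$. Then $|\mathcal S(u)|\le|T(u)|^d$.

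On $Z$ we have $z_j=\sum_{a=1}^{L-1}\mathbf 1[z_j\ge a]$. Hence the functions $h=g(P_S,\cdot)_j$ satisfy $\mathbb E\sup_h|\nu_m(h)|\le L\varepsilon$. Their means lie in $[0,L]$. Centering and desymmetrization give
$$
\mathbb E\,r(T(u))\le2mL\varepsilon+L\,\mathbb E\Big(\sum_i\sigma_i\Big)_+ .
$$
The last expectation equals $\mathbb E|\mathrm{Bin}(m,\frac12)-m/2|$. It is at most $m\varepsilon$, by considering the uniform law on two grid points and a stump separating them. Thus $\mathbb E\,r(T(u))\le3mL\varepsilon$.

Lemma 3.2 and Jensen's inequality now yield
$$
\mathbb E\log|\mathcal S(u)|\le md\,\big(1+\log(1+6L\varepsilon)\big). \tag{2}
$$
Comparing (1) and (2), we get $1+6L\varepsilon\ge\sqrt{30}/e>2$. Therefore $\varepsilon\ge1/(6L)\ge m^{-1/d}/186$. ∎

*Proof of Corollary 4.2.* Take $d=\lfloor K/60\rfloor$ in the preceding proof, so that $L\le60$. That proof uses only $d(L-1)\le K$ stumps and at most $1+60^{dm}$ laws.

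The given tests take every joint value. We can therefore embed the grid in $\mathcal Z$ so that $d(L-1)$ of them restrict to these stumps. A simulator on $\mathcal Z$ then gives a simulator on the grid, so its error is at least $1/(6L)\ge1/360$. ∎

The upper bounds use two further lemmas.

**Lemma C.1 (Chaining).** For $1\le j\le J+1$, let $\mathcal D_j$ be a set of at most $e^{\Lambda_j}$ functions into $\{-1,0,1\}$, where $\Lambda_j\ge1$. Suppose each is nonzero on a set of measure at most $v_j$. Suppose every $h$ in a class can be written as
$$
h=\text{constant}+D_1+\dots+D_J+R,\qquad |R|\le D_{J+1},\qquad D_j\in\mathcal D_j.
$$
Then
$$
\mathbb E\sup_h|\nu_m(h)|\le2v_{J+1}+C\sum_{j=1}^{J+1}\Big(\sqrt{v_j\Lambda_j/m}+\Lambda_j/m\Big).
$$

*Proof.* We have $|\nu_m(R)|\le2v_{J+1}+|\nu_m(D_{J+1})|$. Apply the Bernstein maximal inequality to each $\mathcal D_j$ and sum. ∎

A halfspace *splits* a set if it contains some but not all of its points. We use the partition theorem of Matoušek (1992) in the following form. For $d\ge2$ and an integer $2\le s<n$, any $n$ points in $\mathbb R^d$ can be partitioned into groups with sizes in $[s,2s)$, so that every halfspace splits at most $C_d(n/s)^{1-1/d}$ groups.

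**Lemma C.2 (Equal parts).** For $d\ge2$, there is $\kappa_d\ge1$ such that the following hold for all integers $s,t\ge1$.

(a) A multiset of $st$ points in $\mathbb R^d$ can be partitioned into $t$ groups of size $s$, with every halfspace splitting at most $\kappa_dt^{1-1/d}$ groups.

(b) A finitely supported law can be written as $P=\frac1t\sum_{v=1}^tP_v$, with every halfspace splitting at most $\kappa_dt^{1-1/d}$ of the supports of the $P_v$.

*Proof.* (a) The cases $s=1$ and $t=1$ are trivial. Halfspaces cut out finitely many subsets of the points, and each subset is cut out by a hyperplane avoiding all the points. A sufficiently small perturbation thus makes the points distinct and preserves all these subsets.

The partition theorem gives more than $t/2$ groups. Keep $s$ points from each, and repeat on the remaining $st'$ points, where $t'<t/2$. The bounds on the number of split groups form a geometric series.

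(b) If $P$ has rational weights, represent it as a multiset whose size is divisible by $t$, and apply (a). Otherwise, approximate $P$ by rational laws with the same support. Along a subsequence, the supports of all $t$ parts are fixed and their weights converge. Passing to the limit can only shrink these supports. ∎

*Proof of Theorem 4.3(a).* Each split writes the current law as an equal mixture, so Median-Split is a simulator. Each dyadic seed interval of depth $j\le J$ is mapped into a closed cell, namely the intersection of the first $j$ chosen halfspaces.

A stump on coordinate $\ell$ is constant on at least one of $\{z_\ell\le\theta\}$ and $\{z_\ell\ge\theta\}$. Thus the number of cells on which it is nonconstant does not increase at a level that splits coordinate $\ell$. At other levels it at most doubles. At depth $j$, this number is at most $2^{j-\lfloor j/d\rfloor}\le2\cdot2^{j(1-1/d)}$.

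Fix $P$ and $f$, and let $h=f(g(P,\cdot))$. Label each dyadic interval $0$ or $1$ if $h$ has that constant value on it, and *mixed* otherwise. At most $q_j=2b\,2^{j(1-1/d)}$ intervals of depth $j\le J$ are mixed. Children of unmixed intervals inherit their labels. So, over all $P$ and $f$, the number of labelings down to depth $j$ is at most
$$
3\cdot9^{q_0+\dots+q_{j-1}}\le\exp\big(Cb\,2^{j(1-1/d)}\big).
$$

Let $h_j$ be the indicator of the union of the depth-$j$ intervals labeled $1$. Then $h_0$ is constant, and $D_j=h_j-h_{j-1}$ is supported on the mixed intervals of depth $j-1$. Moreover, $|h-h_J|$ is at most the indicator $D_{J+1}$ of the mixed intervals of depth $J$.

Lemma C.1 applies with $v_j=Cb\,2^{-j/d}$ and $\Lambda_j=Cb\,2^{j(1-1/d)}$. The error is at most
$$
Cb\,2^{-J/d}+Cb\sum_{j=1}^{J+1}\Big(\frac{2^{j(1/2-1/d)}}{\sqrt m}+\frac{2^{j(1-1/d)}}m\Big).
$$
For $d\ge3$, both series have ratio at least $2^{1/6}$. Since $m\le2^J<2m$, the total is at most $Cb\,m^{-1/d}$. ∎

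*Proof of Theorem 4.3(b).* Choose $t=2^J\in[m/\log m,\,2m/\log m)$. Decompose $P$ by Lemma C.2(b), and pick a representative point from the support of each part.

Pair the $t$ representatives using Lemma C.2(a) with $s=2$. Give each pair a parent node, represented by one of its two points. Repeating this on the parents produces a complete binary tree of depth $J$. The simulator uses the first $J$ digits of $u$ to choose a leaf. It uses the remaining digits to sample from that leaf's law, always returning a point of its support.

Fix a halfspace $f$, and let $h=f(g(P,\cdot))$. Let $h_j(u)$ be the value of $f$ at the representative of the depth-$j$ node chosen by $u$. Then $D_j=h_j-h_{j-1}$ is constant on depth-$j$ dyadic intervals. It is nonzero on at most $\kappa_d2^{j(1-1/d)}$ of them, one for each split pair.

Also, $h=h_J$ outside the leaves whose supports $f$ splits. Let $D_{J+1}$ be the indicator of these at most $\kappa_dt^{1-1/d}$ intervals.

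Counting the choices of intervals and signs, Lemma C.1 applies with $v_j=C_d2^{-j/d}$ and $\Lambda_j=C_d\,j\,2^{j(1-1/d)}$. For $d\ge3$, it bounds the error by
$$
C_d\,t^{-1/d}\Big(1+\sqrt{(J+1)t/m}+(J+1)t/m\Big)\le C_d(\log m/m)^{1/d}. \qquad ∎
$$

## D Proofs from Section 5

*Proof of Theorem 5.1.* An *$(n,k)$-system* is a family of $k$-subsets of $[n]$, called *lines*, any two of which share at most one point. For each $(n,k)$-system $\mathcal A$ with $k\ge2$ and $n\ge10k$, take a separate copy of $[n]$. Let $P_{\mathcal A}$ be uniform on that copy.

Let $\mathcal Z$ be the union of the copies, $\mathcal P$ the family of these laws, and $\mathcal F$ the class of all lines. Property (i) is immediate. Shattering three points would require two distinct lines with two common points, so the VC dimension is at most two.

For (ii), fix a simulator. It suffices to treat $m\ge2$, since the case $m=1$ follows by ignoring a seed. For $n\ge10m$, let $G_n$ be the set of seed tuples $(u_1,\dots,u_m)$ for which some line of some $(n,m)$-system $\mathcal A$ contains all the points $g(P_{\mathcal A},u_i)$. Such a line has probability $m/n$. It therefore suffices to prove $\Pr(G_n)\to1$.

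Suppose instead that $\Pr(G_n)\le1-2\delta$ for some $\delta>0$ and infinitely many $n$. All limits below are along these $n$, with $m$ and $\delta$ fixed.

*Safe sets of seeds.* Draw $n$ seeds. Call an $m$-subset $I\subseteq[n]$ *safe* if $(u_i)_{i\in I}\notin G_n$. The expected fraction of safe sets is at least $2\delta$. So the event $\Omega$ that this fraction is at least $\delta$ has probability at least $\delta$.

Fix seeds in $\Omega$. Call a map $\varphi:[n]\to[n]$ *flat* if each fiber has size at most $\log n$. Define
$$
E_\varphi=\{\varphi(I):I\text{ is safe and }\varphi\text{ is injective on }I\}.
$$
A flat map fails to be injective on at most an $m^2\log n/n$ fraction of the $m$-subsets. Each $m$-set is the image of at most $(\log n)^m$ of them. Hence, for large $n$ and every flat $\varphi$, the family $E_\varphi$ contains at least a fraction
$$
\alpha=\frac{\delta}{2(\log n)^m}
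$$
of all $m$-subsets of $[n]$.

*A random system.* Independently of the seeds, build $\mathcal A$ by choosing $t=\lceil n^{3/2}\rceil$ lines in sequence. Each is uniform among the $m$-sets that meet every earlier line in at most one point. At every step, the excluded fraction of $m$-sets is at most
$$
t\binom m2^2\Big/\binom n2=O(n^{-1/2})\le\alpha/2
$$
for large $n$. For a fixed flat $\varphi$, each new line thus belongs to $E_\varphi$ with conditional probability at least $\alpha/2$. A union bound gives, uniformly over seeds in $\Omega$,
$$
\Pr_{\mathcal A}\big[\mathcal A\cap E_\varphi=\varnothing\text{ for some flat }\varphi\big]\le n^ne^{-\alpha t/2}=o(1). \tag{3}
$$

*The contradiction.* Consider $\varphi_{\mathcal A}(i)=g(P_{\mathcal A},u_i)$. By the definition of safe sets, $\mathcal A\cap E_{\varphi_{\mathcal A}}=\varnothing$. Thus (3) implies
$$
\Pr[\Omega\text{ holds and }\varphi_{\mathcal A}\text{ is flat}]=o(1).
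$$
For each fixed $\mathcal A$, however, $\varphi_{\mathcal A}$ is a uniformly random map $[n]\to[n]$. It fails to be flat with probability at most $n/\lfloor\log n\rfloor!=o(1)$. Hence $\Pr(\Omega)=o(1)$, contradicting $\Pr(\Omega)\ge\delta$. ∎

*Proof of Corollary 5.2.* Use the two-step MDP of Section 2, with first actions $\mathcal P$ and second actions $\mathcal F$. Add a first action that ends the episode with reward $9/10$. Every open-loop policy that does not use it has value at most $1/10$. By Theorem 5.1(ii), one of these policies almost surely has simulated value one. ∎

*Proof of Theorem 5.3.* By taking $C$ large, we may assume that $D$ exceeds an absolute constant and that $m\le e^{D/1000}$. Each $o(1)$ below tends to zero with $D$, uniformly in $m$ and the simulator.

Fix a simulator with error $\varepsilon$. Let $Z=\{\pm D^{-1/2}\}^D$ and $M=2^D$, and set
$$
n=\lceil e^{D/100}\rceil,\quad N=nD,\quad s=\lceil e^{D/200}\rceil,\quad p=e^{-D/400},\quad k=2m.
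$$
For large $D$, we have $N\le M$ and $sp>2k\log(2s)$. Also, $ks/n$ and $k^2/n$ are $o(1)$.

*Step 1: large sets of possible outcomes.* Lemma 3.1 gives
$$
\mathbb E\log\frac{M^n}{|\mathcal S(u)|}\le n\log N+\frac n{2D}\log M\le\frac{nD}{90}.
$$
Apply Lemma 3.3 to $\mathcal S(u)$, obtaining sets $A_j=A_j(u)$. Over the seeds and a uniform $j\in[n]$, the nonnegative variable $\log(M/|A_j|)$ has mean at most $D/45$. By Markov's inequality,
$$
\Pr_{u,j}\big[|A_j|\ge e^{-D/20}M\big]\ge\tfrac12. \tag{4}
$$

*Step 2: large sets extend in a random direction.* For nonempty $A\subseteq Z$ and a unit vector $w$, let $\tau(w,A)$ be the $\lceil p|A|\rceil$-th largest of the values $\langle w,z\rangle$, $z\in A$, counted with multiplicity. At least $p|A|$ of these values are at least $\tau(w,A)$, and fewer than $p|A|$ exceed it.

Let $\bar\tau(A)=\mathbb E_w\tau(w,A)$, where $w$ is uniform on the sphere. Since $p\le1/2$, we have $\tau(w,A)+\tau(-w,A)\ge0$. Hence $\bar\tau(A)\ge0$ for every $A$. We claim that, for an absolute $c_1>0$,
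$$
|A|\ge e^{-D/20}M\quad\Longrightarrow\quad\bar\tau(A)\ge c_1-o(1). \tag{5}
$$

To prove this, draw $\ell=\lceil e^{D/1000}\rceil$ independent uniform points $z_1,\dots,z_\ell$ from $A$. By Hoeffding's inequality, at most $e^{-D/8}M$ points of $Z$ have inner product above $1/2$ with a given point of $Z$. The drawn points therefore have pairwise distances at least one, except with probability at most $\ell^2e^{-D/8+D/20}=o(1)$.

A standard Gaussian vector is $\|\gamma\|w$, with independent factors and $\mathbb E\|\gamma\|\le\sqrt D$. For separated points, Sudakov's inequality thus gives
$$
\mathbb E_w\max_i\langle w,z_i\rangle\ge c\sqrt{\log\ell/D}\ge c_1 .
$$
For any points, the left side is nonnegative. For fixed $w$, the maximum exceeds $\tau(w,A)$ with probability at most $\ell p=o(1)$, and then by at most two. Averaging over $w$ and the points proves (5).

*Step 3: steering two samples apart.* For $k=2m$ seeds $v_1,\dots,v_k$, define
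$$
W(v)=\max_{S\subseteq Z,\,|S|=N}\Big\|\frac1m\sum_{i\le m}g(P_S,v_i)-\frac1m\sum_{i>m}g(P_S,v_i)\Big\|\in[0,2].
$$
For independent seeds, the triangle inequality gives $\mathbb EW\le2\varepsilon$.

Draw $j_1,\dots,j_k$ independently and uniformly from $[n]$. They are distinct except with probability at most $k^2/(2n)$. Conditional on distinct indices, the seeds $u_{j_i}$ are independent and uniform. Hence
$$
\mathbb E\,W(u_{j_1},\dots,u_{j_k})\le2\varepsilon+k^2/n. \tag{6}
$$

Now fix $u$ and a unit vector $w$. Put $w_i=w$ for $i\le m$ and $w_i=-w$ for $i>m$. Apply Lemma 3.3 with
$$
B_{i,j}=\{z\in A_j:\langle w_i,z\rangle\ge\tau(w_i,A_j)\}.
$$
With probability at least $1-ks/n$, a single law $P_S$ satisfies $g(P_S,u_{j_i})\in B_{i,j_i}$ for all $i$. Taking the inner product with $w$ then gives
$$
W(u_{j_1},\dots,u_{j_k})\ge\frac1m\sum_{i=1}^{k}\tau(w_i,A_{j_i}).
$$
On the remaining event, this inequality fails by at most two.

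Average over the indices, $w$ and $u$. Using (4), (5) and $\bar\tau\ge0$, we obtain
$$
\mathbb E\,W(u_{j_1},\dots,u_{j_k})\ge2\,\mathbb E_{u,j}\bar\tau(A_j)-2ks/n\ge c_1-o(1).
$$
Together with (6), this gives $\varepsilon\ge c_1/3$ for large $D$.

Finally, the unit ball of an infinite-dimensional Hilbert space contains the unit ball of $\mathbb R^D$ for every $D$. This proves the last assertion. ∎

## E Proofs from Section 6

*Proof of Theorem 6.1.* Let $t=\lceil(2\kappa_dbH/\varepsilon)^d\rceil$, and decompose each law into $t$ parts by Lemma C.2(b). The simulator selects part $\lfloor tu\rfloor+1$. It uses the fractional part of $tu$ to sample from that part, always returning a point of its support.

Fix $P_1,\dots,P_H$, and write $\xi_h=g(P_h,u_h)$ for the noise in one scenario. Consider a halfspace $\{\sum_h\langle w_h,\xi_h\rangle\ge\theta\}$. Open halfspaces are handled in the same way. Let $a_h^-(u_h)$ and $a_h^+(u_h)$ be the minimum and maximum of $\langle w_h,\cdot\rangle$ on the support of the selected part. Then
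$$
\Big\{\sum_ha_h^-\ge\theta\Big\}\subseteq\Big\{\sum_h\langle w_h,\xi_h\rangle\ge\theta\Big\}\subseteq\Big\{\sum_ha_h^+\ge\theta\Big\}. \tag{7}
$$

Pass from the left event to the right event by replacing $a_h^-$ with $a_h^+$, one step at a time. Conditional on the other seeds, replacement $h$ changes the event only if $a_h^-(u_h)<\theta'\le a_h^+(u_h)$ for a fixed number $\theta'$. In that case the halfspace $\{\langle w_h,z\rangle\ge\theta'\}$ splits the selected support. This has probability at most $\kappa_dt^{-1/d}$. The two outer events in (7) therefore differ in probability by at most $\kappa_dHt^{-1/d}$.

Intersecting over the halfspaces defining $E$, we obtain events $E^-\subseteq\{\xi\in E\}\subseteq E^+$ with
$$
\Pr(E^+\setminus E^-)\le\kappa_dbHt^{-1/d}\le\varepsilon/2.
$$

Encode a scenario in $\mathbb R^{Ht}$ by the indicators of its $H$ selected part indices. This encoding does not depend on the laws. Each outer event in (7) is a halfspace in the encoding. Hence all the events $E^\pm$ belong to one class of VC dimension at most $CbHt\log(2b)$.

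By the VC bound, the expected uniform error is at most
$$
\frac\varepsilon2+C\sqrt{\frac{bHt\log(2b)}m}.
$$
This is at most $\varepsilon$ under the stated condition on $m$. ∎
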